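# The Price of a Universal Differentially Private Release

Claude

*Autonomous unpublished manuscript*

## Abstract

A curator who publishes once cannot know which differentially private algorithm each reader would have chosen. We call an algorithm *$\epsilon$-universal* if every $\epsilon$-differentially private algorithm on the same inputs is a post-processing of it.

We determine how private a universal algorithm can be when the inputs form an abelian group and neighbors differ by one of finitely many generators. Counts, integer sums and histograms fit this setting. The answer depends on one feature of the row cone of $\eta$-differential privacy: the supremum $\Lambda(\eta)$ of the ratio of $\ell_2$ norm to $\ell_1$ norm in the cone. For $\epsilon\le 1$, and up to absolute constant factors in $\epsilon$ and $\eta$, an $\eta$-differentially private $\epsilon$-universal algorithm exists if and only if $\epsilon\le\min(\eta,1)\Lambda(\eta)$.

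For histograms with $d$ cells we find the optimal $\eta$ within an absolute constant factor, for every $d$, every $\epsilon\le1/2$, and every allowed total variation error $\delta\le 1/20$. For fixed $d$, exact universality costs $\Theta(\epsilon^{2/(d+2)})$, whereas adding integer-valued noise costs $\Omega(\epsilon^{1/(d+1)})$. Our results are information-theoretic.

## 1 Introduction

Sanitized data outlive the purpose for which they were released. Their readers have different priors, different questions and different costs of error. Each reader would like the curator to run the differentially private algorithm that suits them best, but the curator can run only one. How much additional privacy loss allows a single release to serve them all?

Ghosh, Roughgarden and Sundararajan [9] showed that none is needed for one count, provided each reader's loss grows with the distance from the true count. Brenner and Nissim [5] showed that this fails for sums and histograms. These results tell us when the extra cost is zero. They do not tell us how large it is otherwise.

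The framework of Lin and Kifer [15] suggests where the cost comes from. They associate with a privacy definition its *row cone*, the set of likelihood vectors that it allows, and they read Bayesian guarantees from this cone. Each algorithm they examine turns out to protect some kind of *parity*, which differential privacy does not require and which the curator may have no wish to hide. A reader interested in that parity is poorly served.

Does every algorithm have such an unintended protection? If so, how weak can it be made? We answer both questions on the domains described above, and the answers determine the cost of serving every reader. Our contributions are the following.

- **A characterization** (Theorem 4.2). For $\epsilon\le1$, the least privacy loss of an $\epsilon$-universal algorithm is determined by the most peaked vector in the row cone, up to absolute constants in both privacy parameters. The lower bound shows that every private algorithm hides a parity-like fact. The matching construction reproduces every $\epsilon$-differentially private algorithm exactly.
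- **The full trade-off for histograms** (Theorem 5.1), for $\epsilon\le 1/2$ and error $\delta\le1/20$. Exact universality costs $\Theta(\epsilon^{2/3})$ for one count, and $\Theta(\log d)$ for $d\ge2$ cells at fixed $\epsilon$. With a fixed error $\delta>0$ and $\epsilon d\le\delta$, the cost is $\Theta(\epsilon d)$.
- **A separation from noise addition** (Theorem 5.2). For fixed $d$ and small $\epsilon$, no algorithm that adds integer-valued noise to a histogram attains the optimal exponent for exact universality. This includes the geometric mechanism for a single count.

Section 2 gives the definitions and the main ideas, and Section 3 discusses related work. Section 4 presents the characterization and the universal algorithm. Section 5 contains the applications, and Section 6 concludes. Proofs are in the appendices.

## 2 The Bird's-Eye View

### 2.1 Basic Concepts

**The inputs** form a nontrivial abelian group $\mathbb I$ with a finite generating set $G=-G$ that excludes $0$. Inputs $x$ and $x+g$ are *neighbors* for $g\in G$. Our main example is $\mathbb I=\mathbb Z^d$ with $G=\{\pm e_1,\dots,\pm e_d\}$, which models adding a record to, or removing one from, a histogram with $d$ cells. Algorithms see only the input $x$.

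Let $|v|$ be the least number of generators that sum to $v$, and let $B(x,r)=\{y:|y-x|\le r\}$. We write
$$b(r)=|B(0,r)|,\qquad W(r)=\sum_{t=0}^r b(t),\qquad Z(\eta)=\sum_{v\in\mathbb I}e^{-\eta|v|},\qquad \bar\eta=\min(\eta,1).$$
Since $b(r)$ grows at most polynomially, $Z(\eta)$ is finite for $\eta>0$.

**An algorithm** $M$ has a countable range, as in [15]. Its *row* for the output $\omega$ is the vector $f_\omega(x)=P[M(x)=\omega]$. A nonnegative vector $f$ is *$\eta$-smooth* if $f(x+g)\le e^\eta f(x)$ for all $x\in\mathbb I$ and $g\in G$. An algorithm is *$\eta$-differentially private* ($\eta$-DP) [6] if all its rows are $\eta$-smooth. The row cone of $\eta$-DP consists of the bounded $\eta$-smooth vectors.

**A reader** sees the output of an algorithm $U$ and applies any randomized algorithm $A$ to it. Readers are computationally unbounded.

**The goal** is to find one algorithm that can replace all the others.

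**Definition 2.1 (Universality).** An algorithm $U$ is *$(\epsilon,\delta)$-universal* if, for every $\epsilon$-DP algorithm $M$, there is an $A$ such that $A(U(x))$ and $M(x)$ are within total variation distance $\delta$ for every $x$. It is *$\epsilon$-universal* if this holds with $\delta=0$. We let $\operatorname{price}(\epsilon,\delta)$ be the infimum of the $\eta$ for which some $\eta$-DP algorithm is $(\epsilon,\delta)$-universal.

In the language of [15], $U$ is $\epsilon$-universal when its consistent normal form contains all of $\epsilon$-DP. Every reader, whatever their prior and loss function, then does as well with $U$ as with any $\epsilon$-DP algorithm designed for them. The guarantee concerns each reader's own output distribution. Outputs computed from the same release need not be independent. Throughout, $\delta$ is a simulation error and privacy is pure.

### 2.2 Overview

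Consider one count $x$ and a small $\eta$. An $\eta$-DP release leaves about $1/\eta$ values of $x$ plausible, and the likelihoods of adjacent values differ by a relative amount of about $\eta$ at most. Label the integers with random signs. The evidence about the label of $x$ is then a sum of $1/\eta$ terms with random signs, each of size at most about $\eta^2$. This sum has size about $\eta^{3/2}$. An $\epsilon$-DP algorithm can reveal the label with advantage about $\epsilon$, so universality requires $\eta\gtrsim\epsilon^{2/3}$.

Smooth noise falls short of this limit, because the terms cancel almost completely when the label is parity. Our algorithm therefore releases, along with noisy copies of the input, a table of fresh random signs and one bit that is slightly correlated with the sign at $x$. By Khintchine's inequality, a reader can extract advantage $\eta^{3/2}$ about *any* labeling of the plausible values.

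To simulate $M$, the reader first runs $M$ on a noisy copy of $x$ and then uses the bit to cancel the resulting error. This error has relative size $\epsilon/\eta$, which is too large to cancel directly. However, its large components vary slowly and so have few degrees of freedom. We cancel them by sometimes assigning the signs to large random cells in place of single points. The costs of the different cell sizes form a convergent series, so no logarithmic factor is lost.

## 3 Related Work

### 3.1 Universal Optimality

On two inputs, randomized response is universal with no extra privacy loss [12]. For one count, the geometric mechanism is optimal for all Bayesian [9] and minimax [10] readers with monotone losses. Gupte and Sundararajan [10] characterized its post-processings and observed that they omit some private algorithms. Lin and Kifer [15] gave such characterizations for algorithms with invertible matrices and interpreted them as protections of parity.

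Brenner and Nissim [5] ruled out universal optimality for sums and histograms. Fernandes et al. [7] extended the study to general metrics and classes of losses. Positive results for particular losses or priors appear in [8, 18]. These works compare algorithms at the same privacy level. We allow all readers and determine the necessary increase in that level.

Private algorithms have also been simulated by compressed messages [16], and private selection has been implemented by Gaussian queries [14]. In those settings the release depends on the target. Ours is fixed before the target is chosen.

### 3.2 Techniques

Comparison by post-processing is due to Blackwell [3]. Universality is analogous to joint measurability in general probabilistic theories, which Bluhm, Jenčová and Nechita [4] connect to $1$-summing norms. Square-root losses of Khintchine type appear there and in Kashin representations [17]. Bassily and Smith [2] used public randomness to reduce a local randomizer to one bit.

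Multiscale decompositions are standard for transportation distances [11], and our random cells resemble the random partitions of unity of Lee and Naor [13]. Lower bounds from randomly signed bumps go back to Bakhvalov [1]. Our construction combines these tools into an exact simulation that respects pure privacy, with constants independent of the domain.

## 4 Universality and the Row Cone

### 4.1 The Characterization

**Definition 4.1 (Peakedness).** The *peakedness* of the row cone of $\eta$-DP is
$$\Lambda(\eta)=\sup\{\|\pi\|_2:\ \pi\text{ is an $\eta$-smooth probability distribution on }\mathbb I\}.$$

An $\eta$-smooth vector $f$ satisfies $\|f\|_\infty\le\|f\|_1/Z(\eta)$. This fact and the choice $\pi(v)=e^{-\eta|v|}/Z(\eta)$ give
$$\frac{Z(2\eta)}{Z(\eta)^2}\le\Lambda(\eta)^2\le\frac1{Z(\eta)}.\tag{1}$$

**Theorem 4.2 (Main theorem).** *Let $\mathbb I$ and $G$ be as in Section 2.1, let $0<\epsilon\le1$, and let $\eta>0$.*

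1. *If some $\eta$-DP algorithm is $\epsilon$-universal, then $\epsilon\le5\,\bar\eta\,\Lambda(2\eta)$.*
2. *If $\epsilon\le10^{-5}\,\bar\eta\,\Lambda(\eta)$, then some $53\eta$-DP algorithm is $\epsilon$-universal.*

*Proof.* See Appendix C. ∎

We have not optimized the constants. The next two subsections state the results behind the two parts.

### 4.2 Every Algorithm Hides a Parity

A *fact* is a function $\mathbb I\to\{\pm1\}$. The *advantage* of a guess is the probability that it is right minus the probability that it is wrong. For any fact, randomized response on that fact is $\eta$-DP and has advantage $\tanh(\eta/2)$. When $\Lambda$ is small, no single algorithm comes close to this for all facts.

**Theorem 4.3.** *For every $\eta$-DP algorithm $U$ there are a prior on $\mathbb I$ and a fact with the following properties. The two values of the fact are equally likely under the prior, and every guess based on the output of $U$ has advantage at most $2\tanh(\eta/2)\Lambda(2\eta)$.*

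*Proof.* See Appendix A. ∎

### 4.3 A Universal Algorithm

The algorithm takes the following parameters:

- a $\theta$-smooth distribution $q$ and an $\eta$-smooth distribution $\pi$ on $\mathbb I$;
- an integer $R\ge1$ and integer radii $0\le s_0<\dots<s_J\le R$.

Put $s_{J+1}=R$, and for $0\le j\le J$ define
$$\Gamma_j=\frac{s_{j+1}\,e^{3\eta s_j}\sqrt{b(s_j)}}{W(s_j)},\qquad\Gamma=\sum_{j=0}^J\Gamma_j,\qquad p_j=\frac{\Gamma_j}{\Gamma},\qquad\alpha_j=\frac{\bar\eta}{2}e^{-\eta s_j}.$$

**Definition 4.4 (The algorithm $U^*$).** On input $x$:

1. Draw $V\sim q$ and $V'\sim\pi$ independently. Set $z=x+V$ and $z'=x+V'$.
2. Draw a level $j$ with probability $p_j$.
3. Place each point of $\mathbb I$ in a set $T$ independently with probability $1/b(s_j)$. Give each $u\in T$ an independent uniform sign $\xi_u$.
4. Let $\psi_u(x)$ be the number of $t\in\{0,\dots,s_j\}$ with $T\cap B(x,t)=\{u\}$. Set $h(x)=\sum_{u\in T}\xi_u\psi_u(x)$.
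5. Draw $\beta\in\{\pm1\}$ with mean $\alpha_jh(x)$.
6. Output $z,z',j,\beta$, the set $T'=T\cap B(z,2R)$, and the signs on $T'$.

Only finitely many points of $T$ are inspected, and the range is countable. The reader uses $z$ as a first approximation to the input. The second copy $z'$ tells the reader how to weight the signs.

**Theorem 4.5.** *The algorithm $U^*$ is $(\theta+5\eta)$-DP. It is $(\epsilon,\epsilon s_0)$-universal provided that*
$$\epsilon R\le\tfrac1{10},\qquad\sum_{j=0}^Js_j\le2R,\qquad q(B(0,R))\ge\tfrac12,\qquad\sum_vq(v)e^{\epsilon|v|}\le1+5\epsilon R,\tag{2}$$
*and*
$$600\,\epsilon\,\Gamma\le\bar\eta\,\|\pi\|_2.\tag{3}$$

*Proof.* See Appendix B. ∎

In particular, the simulation is exact when $s_0=0$.

## 5 Applications

We write $a\asymp a'$ when $a/a'$ lies between two positive absolute constants.

### 5.1 Histograms

For histograms, $Z(\eta)=\coth(\eta/2)^d$. With $\tau=\tanh(\eta/2)$, the left side of (1) equals $(\tau(1+\tau^2)/2)^d$. We also have $\tau(1+\tau^2)/2\ge\tau/(1+\sqrt{1-\tau^2})=\tanh(\eta/4)$. Hence
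$$\tanh(\eta/4)^{d/2}\le\Lambda(\eta)\le\tanh(\eta/2)^{d/2},\tag{4}$$
and the lower bound is witnessed by geometric noise $\pi(v)\propto e^{-\eta|v|}$.

**Theorem 5.1.** *Let the inputs be $\mathbb Z^d$ or $\mathbb N^d$, with neighbors differing by one in one cell. For all $d\ge1$, $0<\epsilon\le1/2$ and $0\le\delta\le1/20$,*
$$\operatorname{price}(\epsilon,\delta)\asymp\begin{cases}\epsilon d\,\delta^{-d/(d+2)}&\text{if }\delta\ge\epsilon d,\\[3pt] \epsilon^{2/(d+2)}&\text{if }\delta<\epsilon d\text{ and }d\le\ln(1/\epsilon),\\[3pt] \ln\!\Big(2+\dfrac{d}{\delta/\epsilon+\ln(1/\epsilon)}\Big)&\text{if }\delta<\epsilon d\text{ and }d>\ln(1/\epsilon).\end{cases}$$

*Proof.* See Appendix D. ∎

An element of $\mathbb N^d$ is an unordered dataset over $d$ record types. The theorem therefore covers all private algorithms on such datasets, with no bound on the number of records.

### 5.2 Additive Noise

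An algorithm on $\mathbb Z$ is a post-processing of the $\eta$-DP geometric mechanism exactly when each of its rows satisfies $f(k-1)+f(k+1)\le2\cosh(\eta)f(k)$ [15, Theorem 5.1 and Section 5.3]. That mechanism is therefore $\epsilon$-universal exactly when $\cosh\eta\ge e^\epsilon$, and randomized response on the parity of the count is a hardest case. For small $\epsilon$ this requires $\eta\approx\sqrt{2\epsilon}$, while the optimum is of order $\epsilon^{2/3}$.

A different noise distribution cannot close the gap. Call an algorithm *invertible* if its matrix $(P[U(x)=y])_{y,x}$ has a two-sided inverse whose columns are bounded in $\ell_1$. This is the hypothesis of [15, Theorem 5.1].

**Theorem 5.2.** *Let $0<\epsilon\le1$, and let $U$ be an $\eta$-DP, $\epsilon$-universal algorithm on histograms in $\mathbb Z^d$. Suppose that $U$ is invertible, or that it adds input-independent $\mathbb Z^d$-valued noise. Then $\eta\ge(\epsilon/5)^{1/(d+1)}$.*

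*Proof.* See Appendix E. ∎

### 5.3 Sums

Suppose each record contributes an integer of absolute value at most $m$ to a sum. Then $\mathbb I=\mathbb Z$ and $G=\{\pm1,\dots,\pm m\}$, and $Z(\eta)=1+2m/(e^\eta-1)$. By (1), $\Lambda(\eta)^2\asymp\eta/m$ for $\eta\le2$. Theorem 4.2 now gives
$$\operatorname{price}(\epsilon,0)\asymp(m\epsilon^2)^{1/3}$$
whenever $m\epsilon^2$ is below a sufficiently small absolute constant.

## 6 Conclusions

The parity protections found by Lin and Kifer are instances of a general phenomenon. On the domains studied here, each private algorithm limits the advantage for some fact by an amount that can be read from the row cone. Up to constants, this is the only obstacle to replacing all of $\epsilon$-differential privacy by a single algorithm.

Several questions remain. Our constants are large, and we make no claim that the post-processing is efficient. The construction uses commutativity, and we do not know the corresponding characterization for arbitrary neighbor relations. It would also be useful to know the price when the algorithms to be simulated satisfy only approximate differential privacy.

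## Appendix A. Proof of Theorem 4.3

Let $f_y$ be the rows of $U$. For a summable real vector $\nu$, put $(U\nu)(y)=\sum_xf_y(x)\nu(x)$. If $\nu\ne0$, consider the prior $|\nu|/\|\nu\|_1$ and the fact $\operatorname{sign}\nu$, with $\operatorname{sign}0=1$. The best advantage of a guess is $\|U\nu\|_1/\|\nu\|_1$. The two values of the fact are equally likely when $\sum_x\nu(x)=0$.

Fix $g\in G$, let $w(x)=e^{-\eta|x|}/Z(\eta)$, and draw independent uniform signs $\sigma_x$. Define
$$\nu(x)=\sigma_xw(x)-\sigma_{x-g}w(x-g).$$
The entries of $\nu$ sum to zero, and $\nu(0)\ne0$ because $w(0)>w(-g)$. Also $E|\nu(x)|\ge w(x)$, so $E\|\nu\|_1\ge1$.

Write $f_y^g(x)=f_y(x+g)$. Smoothness gives $|f_y-f_y^g|\le\tanh(\eta/2)(f_y+f_y^g)$ pointwise. The pointwise products $wf_y$ and $wf_y^g$ are $2\eta$-smooth. Therefore
$$\begin{aligned}E|(U\nu)(y)|&=E\Big|\sum_x\sigma_xw(x)\big(f_y(x)-f_y^g(x)\big)\Big|\le\|w(f_y-f_y^g)\|_2\\&\le\tanh(\eta/2)\,\Lambda(2\eta)\,\big(\|wf_y\|_1+\|wf_y^g\|_1\big).\end{aligned}$$
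Summing over $y$ gives $E\|U\nu\|_1\le2\tanh(\eta/2)\Lambda(2\eta)$. Some choice of signs thus satisfies $\|U\nu\|_1\le2\tanh(\eta/2)\Lambda(2\eta)\|\nu\|_1$. ∎

## Appendix B. Proof of Theorem 4.5

We use the dual form of Khintchine's inequality.

**Lemma B.1.** *Let $\xi$ be uniform on $\{\pm1\}^n$ and let $a\in\mathbb R^n$. There is a function $\Phi$ with $|\Phi|\le2\|a\|_2$ and $E[\Phi(\xi)\xi_i]=a_i$ for all $i$.*

*Proof.* For $X=\sum_it_i\xi_i$ we have $EX^2=\|t\|_2^2$ and $EX^4\le3\|t\|_2^4$. Hölder's inequality gives $E|X|\ge\|t\|_2/\sqrt3$. The functional $X\mapsto\langle a,t\rangle$ therefore has norm at most $\sqrt3\|a\|_2$ on this subspace of $L_1$. Extend it by the Hahn–Banach theorem and let $\Phi$ represent the extension. ∎

**Step 1: Privacy.** For $u\in T$,
$$\psi_u(x)=\big(\min\{s_j+1,\operatorname{dist}(x,T\setminus\{u\})\}-|x-u|\big)_+.$$
This changes by at most $2$ between neighbors. At each $x$ it is nonzero for at most one $u$. Hence $|h|\le s_j+1$, and $h$ changes by at most $4$ between neighbors.

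It follows that $|\alpha_jh|\le\frac12(1+\eta s_j)e^{-\eta s_j}\le\frac12$, so $\beta$ is well defined. The probability of each value of $\beta$ changes between neighbors by a factor of at most $1+8\alpha_j\le e^{4\eta}$.

The variables $(j,T,\xi)$ do not depend on $x$. Given them, $(z,z',\beta)$ is $(\theta+\eta+4\eta)$-DP, and the output is a function of this triple. This proves the privacy claim.

**Step 2: An averaging operator for each level.** From the output, define
$$c_u=\frac{\pi(z'-u)}{\big(\sum_{u'\in T'}\pi(z'-u')^2\big)^{1/2}}\quad\text{for }u\in T',$$
and $c_u=0$ otherwise. Then $\|c\|_2\le1$. On input $x$, let
$$\kappa_j(v)=E[c_{x+v}\,\psi_{x+v}(x)\mid j],\qquad\mu_j=\sum_v\kappa_j(v).$$
By translation invariance, $\kappa_j$ does not depend on $x$. It is nonnegative and supported on $B(0,s_j)$.

To bound $\mu_j$ from below, take $x=0$ and write $s=s_j$ and $\rho=1/b(s)$. For $t\le s$ and $u\in B(0,t)$, let $\mathcal E_{t,u}$ be the event $T\cap B(0,t)=\{u\}$. There are $W(s)$ such pairs $(t,u)$, and
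$$\mu_j=\sum_{t,u}P[\mathcal E_{t,u}]\,E[c_u\mid\mathcal E_{t,u}],\qquad P[\mathcal E_{t,u}]=\rho(1-\rho)^{b(t)-1}\ge\rho/e,$$
with the convention $0^0=1$.

Smoothness of $\pi$ on a ball of radius $s$ gives $\|\pi\|_\infty^2\le e^{2\eta s}\rho\|\pi\|_2^2$. Let $N^2=\sum_{u'\in T}\pi(z'-u')^2$. Then
$$E[N^2\mid\mathcal E_{t,u},z']\le\|\pi\|_\infty^2+\rho\|\pi\|_2^2\le2e^{2\eta s}\rho\|\pi\|_2^2.$$
The event $|z|\le R$ has probability at least $1/2$ and is independent of $(T,z')$. When it and $\mathcal E_{t,u}$ both occur, $u\in T'$ and $c_u\ge\pi(z'-u)/N$. By Jensen's inequality and $\pi(z'-u)\ge e^{-\eta s}\pi(z')$,
$$E[c_u\mid\mathcal E_{t,u}]\ge\frac{\sum_{z'}\pi(z')\pi(z'-u)}{2\sqrt{2\rho}\,e^{\eta s}\|\pi\|_2}\ge\frac{e^{-2\eta s}\|\pi\|_2}{2\sqrt{2\rho}}.$$
Since $2\sqrt2\,e<8$, we obtain $\mu_j\ge W(s)e^{-2\eta s}\|\pi\|_2/(8\sqrt{b(s)})$. The definitions of $p_j$ and $\alpha_j$ now give
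$$p_j\alpha_j\mu_j\ge\frac{s_{j+1}\,\bar\eta\,\|\pi\|_2}{16\,\Gamma}.\tag{5}$$

Define averaging operators on bounded vectors by
$$(S_jf)(x)=\sum_v\frac{\kappa_j(v)}{\mu_j}f(x+v),\qquad(Qf)(x)=\sum_vq(v)f(x+v).$$
They commute because $\mathbb I$ is abelian.

**Step 3: Decomposing the error.** Let $M$ be $\epsilon$-DP with rows $f_\omega$. Running $M$ on $z$ produces the rows $Qf_\omega$, with error $\Delta_\omega=f_\omega-Qf_\omega$. Put
$$F_{j,\omega}=S_0\cdots S_{j-1}(I-S_{j+1})\Delta_\omega\quad(j<J),\qquad F_{J,\omega}=S_0\cdots S_{J-1}\Delta_\omega,$$
where an empty product is the identity. Telescoping and $\sum_\omega\Delta_\omega=0$ give
$$\sum_{j=0}^JS_jF_{j,\omega}=S_0\Delta_\omega,\qquad\sum_\omega F_{j,\omega}=0.\tag{6}$$

Smoothness gives $|f_\omega(x+v)-f_\omega(x)|\le(e^{\epsilon|v|}-1)f_\omega(x)$. By (2), we get $|\Delta_\omega|\le5\epsilon Rf_\omega$ and $Qf_\omega\le\frac32f_\omega$. For $j<J$, commuting $Q$ with $S_{j+1}$ gives
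$$|(I-S_{j+1})\Delta_\omega|\le(e^{\epsilon s_{j+1}}-1)(f_\omega+Qf_\omega)\le5\epsilon s_{j+1}f_\omega.$$
The operator $S_0\cdots S_{j-1}$ averages over shifts of length at most $2R$. Hence, for all $j\le J$ and $u\in B(z,2R)$,
$$|F_{j,\omega}(u)|\le5\epsilon s_{j+1}e^{4\epsilon R}f_\omega(z)\le8\epsilon s_{j+1}f_\omega(z).\tag{7}$$

**Step 4: The reader's algorithm.** Given the output, set
$$a_{\omega,u}=\frac{c_uF_{j,\omega}(u)}{p_j\alpha_j\mu_j}\qquad(u\in T').$$
These numbers do not depend on the signs or on $\beta$. By (3), (5) and (7),
$$\|a_\omega\|_2\le\frac{128\,\epsilon\Gamma}{\bar\eta\|\pi\|_2}f_\omega(z)\le\frac{f_\omega(z)}4.$$
Lemma B.1 supplies functions $\Phi_\omega$ of the signs on $T'$ such that $|\Phi_\omega|\le f_\omega(z)/2$ and $E_\xi[\Phi_\omega\xi_u]=a_{\omega,u}$. If $T'$ is empty, take $\Phi_\omega=0$. Let $\Phi=\sum_\omega\Phi_\omega$. This series converges absolutely, and $|\Phi|\le1/2$.

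The reader outputs $\omega$ with probability
$$f_\omega(z)+\beta\big(\Phi_\omega-f_\omega(z)\Phi\big).\tag{8}$$
These numbers are nonnegative and sum to $1$.

**Step 5: The output distribution.** Fix $x$ and condition on $(z,z',j,T)$. The signs outside $T'$ are independent of $\Phi_\omega$, so
$$E[\beta\Phi_\omega]=\alpha_jE_\xi[h(x)\Phi_\omega]=\alpha_j\sum_{u\in T'}\psi_u(x)a_{\omega,u}.$$
Summing over $\omega$ and using (6) shows that $E[\beta\Phi]=0$ under the same conditioning. The unconditional expectation of (8) is therefore
$$Qf_\omega(x)+\sum_j\frac1{\mu_j}\sum_v\kappa_j(v)F_{j,\omega}(x+v)=Qf_\omega(x)+S_0\Delta_\omega(x).$$
This differs from $f_\omega(x)$ by $(I-Q)(S_0-I)f_\omega(x)$.

For neighbors $x,x'$ we have $\sum_\omega|f_\omega(x)-f_\omega(x')|\le2\tanh(\epsilon/2)\le\epsilon$. Thus $\sum_\omega|(S_0-I)f_\omega|\le\epsilon s_0$ at every input. The total $\ell_1$ error is at most $2\epsilon s_0$, so the total variation error is at most $\epsilon s_0$. ∎

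## Appendix C. Proof of Theorem 4.2

An $\epsilon$-universal algorithm simulates $\epsilon$-DP randomized response on the fact given by Theorem 4.3. Hence $\tanh(\epsilon/2)\le2\tanh(\eta/2)\Lambda(2\eta)$. Part 1 follows because $\tanh(\epsilon/2)\ge0.46\epsilon$ and $\tanh(\eta/2)\le\bar\eta$.

For part 2 we choose parameters for Theorem 4.5. Take an $\eta$-smooth distribution $\pi$ with $\|\pi\|_2\ge\Lambda(\eta)/2$.

**Step 1: The radius $R$.** Let $R$ be the least positive integer such that $b(R)\le e^{12\eta R}$ or $B(0,R)=\mathbb I$. It exists by polynomial growth. By minimality,
$$b(s)>e^{12\eta s}\quad\text{and}\quad b(s)\ge s+1\qquad(1\le s<R).\tag{9}$$

Suppose $R\ge2$ and put $s=R-1$. Every entry of an $\eta$-smooth distribution is at most $e^{\eta s}/b(s)$, so $\Lambda(\eta)^2\le e^{-11\eta s}$. Hence $\bar\eta R\Lambda(\eta)\le2\eta s\,e^{-5\eta s}\le1$. The bound $\bar\eta R\Lambda(\eta)\le1$ is immediate when $R=1$. In both cases $\epsilon R\le10^{-5}$.

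**Step 2: The noise $q$.** Let $\theta=48\eta$ and $q(v)=e^{-\theta|v|}/Z(\theta)$. If $B(0,R)=\mathbb I$, both conditions on $q$ in (2) are immediate.

Otherwise put $D=e^{12\eta R}\ge b(R)\ge2$. For $k\ge1$, the shell $kR<|v|\le(k+1)R$ has at most $b(R)^{k+1}$ points. Its mass is therefore at most $D^{k+1}D^{-4k}\le2\cdot8^{-k}$. Summing gives $q(B(0,R))\ge5/7$. By convexity, $e^{\epsilon R(k+1)}-1\le\epsilon R(e^{k+1}-1)$, so
$$\sum_vq(v)(e^{\epsilon|v|}-1)\le\epsilon R\Big(e-1+2e\sum_{k\ge1}(e/8)^k\Big)\le5\epsilon R.$$

**Step 3: The levels.** Let $J=\lfloor\log_2R\rfloor$ and $s_0=0$. For $1\le j\le J$, put $a=2^{j-1}$. Convexity of $t\mapsto t^{-1/3}$ and (9) give
$$\sum_{s=a}^{2a-1}\frac{b(s)}{3W(s)^{4/3}}\le\sum_{s=a}^{2a-1}\big(W(s-1)^{-1/3}-W(s)^{-1/3}\big)\le W(a-1)^{-1/3}\le(2/a^2)^{1/3}.$$
We can therefore choose $s_j\in[a,2a)$ with $b(s_j)^{3/4}/W(s_j)\le3a^{-5/4}$.

These radii satisfy $s_j<R$, $s_{j+1}\le4a$, and $\sum_{j\le J}s_j\le2R$. By (9), $e^{3\eta s_j}\le b(s_j)^{1/4}$. Hence $\Gamma_j\le12\cdot2^{-(j-1)/4}$ for $j\ge1$. Also $\Gamma_0=s_1=1$, so $\Gamma\le80$.

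Finally, $600\epsilon\Gamma\le0.48\,\bar\eta\Lambda(\eta)\le\bar\eta\|\pi\|_2$. By Theorem 4.5, $U^*$ is $53\eta$-DP and $\epsilon$-universal. ∎

## Appendix D. Proof of Theorem 5.1

The coordinatewise map $x\mapsto\max(x,0)$ sends neighbors to neighbors or to equal points. It extends any private algorithm from $\mathbb N^d$ to $\mathbb Z^d$ with the same privacy loss. It thus suffices to prove the upper bounds on $\mathbb Z^d$. We use the elementary estimate
$$\binom{s+d}{d}\le b(s)\le2^{\min(s,d)}\binom{s+d}{d}\tag{10}$$
and two lemmas.

**Lemma D.1.** *For histograms:*

1. *$\operatorname{price}(\epsilon,0)\le\epsilon+\ln(2d)$.*
2. *Adding noise $V$ with $P[V=v]\propto e^{-\eta|v|}$ is $\eta$-DP and $(\epsilon,\epsilon d/\sinh\eta)$-universal.*

*Proof.* For part 1, let $P$ be the transition operator of the simple random walk and let $p=e^{-\epsilon}$. Release a point drawn from the kernel $K=(1-p)\sum_{k\ge0}p^kP^k$. Since $K=(1-p)I+pPK$, we have $K(x,y)\ge\frac p{2d}K(x+g,y)$ for $g\in G$. This gives the privacy bound.

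For an $\epsilon$-DP algorithm with rows $f_\omega$, the vectors $A_\omega=(f_\omega-pPf_\omega)/(1-p)$ are nonnegative and sum to $1$. They define a post-processing, and $KA_\omega=f_\omega$.

For part 2, run $M$ on the noisy input. The error is at most $\epsilon E|V|=\epsilon d/\sinh\eta$. ∎

**Lemma D.2.** *Let $\epsilon\le1/2$ and $\delta\le1/20$. If an $\eta$-DP algorithm on $\mathbb Z^d$ or $\mathbb N^d$ is $(\epsilon,\delta)$-universal, then for every integer $r\ge\max(1,10\delta/\epsilon)$,*
$$\epsilon\le10\,\eta\,e^{3\eta r}\sqrt{b(2r)}\,\tanh(\eta)^{d/2}.\tag{11}$$

*Proof.* The right side increases with $r$, so we take the least allowed $r$. Then $\epsilon r\le10\delta+\epsilon\le1$. We first treat $\mathbb Z^d$.

Let $Y$ be a maximal set of points at pairwise distance at least $2r$. For signs $(\sigma_u)_{u\in Y}$, put
$$H(x)=\sum_{u\in Y}\sigma_u(r-|x-u|)_+.$$
This function is bounded by $r$ and changes by at most $1$ between neighbors. It satisfies $H(u)=r\sigma_u$ and $H(u+re_1)=0$ for $u\in Y$. The algorithm that outputs a sign with mean $\epsilon H(x)/2$ is $\epsilon$-DP.

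Let $f_y$ be the rows of the universal algorithm. There are numbers $\phi_y\in[-1,1]$ with $|\sum_y\phi_yf_y(x)-\epsilon H(x)/2|\le2\delta$ for all $x$. Let $w(u)\propto e^{-\eta|u|}$ be a probability distribution on $Y$. For every choice of signs,
$$\frac{\epsilon r}{10}\le\frac{\epsilon r}2-4\delta\le\sum_y\Big|\sum_{u\in Y}\sigma_uw(u)\big(f_y(u)-f_y(u+re_1)\big)\Big|.$$
Average over uniform signs and use $|f_y(u)-f_y(u+re_1)|\le\eta re^{\eta r}f_y(u)$. With norms taken over $Y$, this gives
$$\epsilon\le10\,\eta\,e^{\eta r}\sum_y\|wf_y\|_2.\tag{12}$$

The balls of radius $2r$ around $Y$ cover $\mathbb Z^d$. Thus, for each $u\in Y$,
$$\sum_{u'\in Y}e^{-2\eta|u-u'|}\ge\frac{Z(2\eta)}{e^{4\eta r}b(2r)}.$$
Since $(wf_y)(u')\ge e^{-2\eta|u-u'|}(wf_y)(u)$, we get
$$\|wf_y\|_2^2\le\|wf_y\|_\infty\|wf_y\|_1\le e^{4\eta r}b(2r)\tanh(\eta)^d\,\|wf_y\|_1^2.$$
Substituting in (12) and using $\sum_y\|wf_y\|_1=1$ proves (11).

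On $\mathbb N^d$, extend the universal algorithm to $\mathbb Z^d$ as above, and center $w$ at $(n,\dots,n)$. The simulation guarantee is then used at points of $\mathbb N^d$, except on a set whose $w$-mass tends to $0$. Letting $n\to\infty$ gives the same bound. ∎

We refer to the three cases of the theorem in the order stated.

**Step 1: Lower bounds.** Suppose an $\eta$-DP algorithm is $(\epsilon,\delta)$-universal. Let $r\ge\max(d,10\delta/\epsilon)$ be an integer and put $a=\eta r/d$. By (10), $b(2r)\le(17r/d)^d$. If $a\le1$, then (11) gives $\epsilon r/d\le(C_0a)^{(d+2)/2}$ with $C_0=17e^6$. Whether or not $a\le1$, it follows that
$$\eta\ge\frac dr\min\Big\{1,\ \frac1{C_0}\Big(\frac{\epsilon r}d\Big)^{2/(d+2)}\Big\}.$$

In the first case take $r=\lceil10\delta/\epsilon\rceil\le11\delta/\epsilon$. Since $d^{2/(d+2)}\le2$, we get $\eta=\Omega(\epsilon d\,\delta^{-d/(d+2)})$.

In the other cases take $r=10d$ to get $\eta=\Omega(\epsilon^{2/(d+2)})$. This settles the second case and gives $\eta=\Omega(1)$ in the third.

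It remains to treat the third case when $\lambda=d/m$ exceeds a large absolute constant, where $m=\delta/\epsilon+\ln(1/\epsilon)$. Take $r=\lceil10m\rceil\le12m$. By (10), $\ln b(2r)=O(m\ln\lambda)$. Taking logarithms in (11) and using $\ln\coth\eta\ge2e^{-2\eta}$ gives
$$de^{-2\eta}\le\ln(10\eta/\epsilon)+3\eta r+O(m\ln\lambda).$$
If $\eta\le\frac14\ln\lambda$, this implies $\sqrt\lambda=O(\ln\lambda)$, which is false for large $\lambda$. Hence $\eta>\frac14\ln\lambda$.

**Step 2: Upper bounds when $\delta<\epsilon d$.** For $\epsilon\le10^{-10}$, Theorem 4.2 and (4) give
$$\operatorname{price}(\epsilon,0)\le212\operatorname{artanh}t,\qquad t=(10^5\epsilon)^{2/(d+2)}\le\epsilon^{1/(d+2)}.$$
In the second case $t\le e^{-1/3}$, so the bound is $O(t)=O(\epsilon^{2/(d+2)})$. In the third case we use
$$\operatorname{artanh}\big(\epsilon^{1/(d+2)}\big)\le\tfrac12\ln\Big(1+\frac{2(d+2)}{\ln(1/\epsilon)}\Big)$$
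to obtain $O(\ln(2+d/\ln(1/\epsilon)))$. For $10^{-10}<\epsilon\le1/2$, both bounds follow from part 1 of Lemma D.1.

When $\delta>0$, part 2 of that lemma also gives $\operatorname{price}(\epsilon,\delta)\le\operatorname{arsinh}(\epsilon d/\delta)$. The smaller of this bound and the exact bound proves the third case.

**Step 3: Upper bound when $\delta\ge\epsilon d$.** Let $\eta=C\epsilon d\,\delta^{-d/(d+2)}$, where $C\ge30$ is an absolute constant fixed below. Put $r=\lfloor\delta/\epsilon\rfloor$, so that $r\ge d$ and $r\ge\delta/(2\epsilon)$. If $r\ge d/\eta$, part 2 of Lemma D.1 suffices. Assume therefore that $r<d/\eta$, which implies $\eta<1$.

We apply Theorem 4.5 with $q(v)=\pi(v)\propto e^{-\eta|v|}$ and $R=\lceil2d/\eta\rceil\le3d/\eta$. The radii are $s_j=2^jr$ for all $j\ge0$ with $2^jr\le R$.

We check (2). First, $\epsilon R\le3/C\le1/10$, and the radii sum to at most $2R$. Next, $E|V|\le d/\eta$, so Markov's inequality gives $q(B(0,R))\ge1/2$. Finally,
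$$Ee^{\epsilon|V|}=\Big(\frac{\tanh(\eta/2)}{\tanh((\eta-\epsilon)/2)}\Big)^d\le(1-\epsilon/\eta)^{-d}\le1+\frac{2\epsilon d}\eta\le1+\epsilon R.$$

We now check (3). By (10), $W(s)\ge\binom{s+d+1}{d+1}\ge\frac s{d+1}\binom{s+d}d$, and hence
$$\frac{W(s)}{\sqrt{b(s)}}\ge\frac s{d+1}\Big(\frac s{2d}\Big)^{d/2}.$$
Using $s_{j+1}\le2s_j$ and $\eta s_j\le3d$, and summing a geometric series, we get
$$\Gamma\le7(d+1)e^{9d}(2d/r)^{d/2}.$$
Also $\|\pi\|_2\ge\tanh(\eta/4)^{d/2}\ge(\eta/5)^{d/2}$. So there is an absolute constant $C_1$ such that (3) holds whenever
$$\frac\epsilon\eta\le\Big(\frac{\eta r}{C_1d}\Big)^{d/2}.$$
The left side is at most $\delta^{d/(d+2)}$. Since $\eta r/d\ge(C/2)\delta^{2/(d+2)}$, the right side is at least $\delta^{d/(d+2)}$ once $C\ge2C_1$. The resulting algorithm is $6\eta$-DP and has error at most $\epsilon r\le\delta$. ∎

## Appendix E. Proof of Theorem 5.2

Let $f_y$ be the rows of $U$. Because $U$ simulates randomized response on every fact $\sigma$, there are numbers $\phi_y\in[-1,1]$, depending on $\sigma$, such that
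$$\sum_y\phi_yf_y=\tanh(\epsilon/2)\,\sigma.\tag{13}$$

**Step 1: Invertible algorithms.** Let $\ell_y$ be the column of the inverse indexed by the output $y$. Take $\sigma=\operatorname{sign}\ell_y$ in (13) and pair both sides with $\ell_y$. This gives $\tanh(\epsilon/2)\|\ell_y\|_1=\phi_y\le1$.

The other inverse identity gives $\sum_y(f_y(x)-f_y(x+e_1))\ell_y(x)=1$ for every $x$. Average this with the weights $w(x)=e^{-\eta|x|}/Z(\eta)$. Since each $wf_y$ is $2\eta$-smooth,
$$1\le(e^\eta-1)\sum_y\|wf_y\|_\infty\|\ell_y\|_1\le\frac{e^\eta-1}{\tanh(\epsilon/2)\,Z(2\eta)}.$$
For $\eta\le1$ this yields $0.46\epsilon\le2\eta^{d+1}$, and the claim follows. For $\eta>1$ the claim is immediate.

**Step 2: Additive noise.** Suppose $U$ adds noise with distribution $\pi$. Pairing (13) for $\sigma=\operatorname{sign}\nu$ with a summable real vector $\nu$ gives
$$\|\pi*\nu\|_1\ge\tanh(\epsilon/2)\|\nu\|_1.$$
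Suppose that $\sum_v\pi(v)e^{-it\cdot v}=0$ for some $t\in\mathbb R^d$. Let $\nu_n$ be the restriction of $x\mapsto e^{it\cdot x}$ to $[-n,n]^d$. Then $\|\pi*\nu_n\|_1=o(n^d)$, so for large $n$ the real or imaginary part of $\nu_n$ violates the last display.

The Fourier transform of $\pi$ therefore has no zero. By Wiener's lemma, a summable function on $\mathbb Z^d$ whose Fourier transform never vanishes has a summable convolution inverse. Thus $U$ is invertible, and Step 1 applies. ∎
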